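# DIFFERENTIAL TRANSCENDENCE OF LIMITING NODES AND CONVERGENCE FACTORS IN THE RESTARTED LANCZOS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Hermitian matrix, the restarted Arnoldi (Lanczos) method for $f(A)b$ with restart length $m$ asymptotically interpolates $f$ at $2m$ nodes which depend on $b$. We show that this dependence has no closed form, in the sense of differential algebra, as soon as $A$ has at least $m+2$ distinct eigenvalues. On the nonempty open set of starting vectors drawn to an attracting two-cycle on $m+1$ eigenvalues, no limiting node is a differentially algebraic function of $b$. Neither is the asymptotic convergence factor for any real shift outside the spectral interval. For $m=1$, the method of steepest descent, this set has full measure. If $m=1$ and there are exactly three eigenvalues, these functions satisfy no algebraic partial differential equation in the spectral weights of $b$. The results hold for every spectrum, and the threshold $m+2$ is sharp.

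**Key words.** Matrix function, restarted Arnoldi/Lanczos method, steepest descent, restarted conjugate gradients, asymptotic convergence factor, differential transcendence

**AMS subject classifications.** 65F10, 65F60, 12H05, 37F10

## 1. Introduction.

The restarted Arnoldi method with restart length $m$ approximates $f(A)b$ by $p(A)b$, where the polynomial $p$ interpolates $f$ at the Ritz values of all cycles performed so far [6]. Let $A$ be Hermitian. Unless the process terminates, the Ritz values converge along the even and along the odd cycles. Their $2m$ limits are the foci of the lemniscates which govern the convergence of the interpolation process. To predict the asymptotic speed of the method from its data, one would like to answer two questions:

1. Is there a formula for the foci in terms of the eigenvalues of $A$ and the components of $b$?
2. Failing that, is there one for the asymptotic convergence factor?

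For $m=1$ and $f(\lambda)=1/\lambda$ these are questions about the classical method of steepest descent. Its two-periodic behavior was conjectured by Forsythe and Motzkin [8] and proved by Akaike [2]. Akaike's theorem leaves undetermined one real parameter, which fixes both the foci and the rate. The range of this parameter was studied by Nocedal, Sartenaer and Zhu [12] and by Pronzato, Wynn and Zhigljavsky [14]. Afanasjew, Eiermann, Ernst and Güttel [1] expressed the convergence of the method for general $f$ in terms of the foci. They then examined the foci as functions of $b$ for $A=\operatorname{diag}(-1,0,1)$, and judged an analytic evaluation to be apparently intractable [1, §6].

The case $m>1$ goes back to Forsythe [7]. Colbrook, Stepaniants and Townsend [5] recently showed that the starting vectors of the cycles approach a two-cycle for $m\le3$, but need not do so for $m\ge4$. Convergence of the Ritz values holds for every $m$ and is due to Zhuk; see [5, §1.3 and Lemma 2.1]. These results concern the existence of limits and do not identify them.

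We shall answer both questions in the negative for every $m$ and every Hermitian matrix with at least $m+2$ distinct eigenvalues. By a formula we mean a *differentially algebraic* function. This class contains the algebraic and elementary functions and all analytic solutions of algebraic ordinary differential equations, among them the elliptic, hypergeometric and Painlevé functions. It is closed under composition and the solution of implicit equations. The best known function outside it is the Gamma function [16]. We exclude such a formula on every open subset of the basin of the attracting two-cycles supported on $m+1$ eigenvalues. This basin is always nonempty and open, and it has full measure if $m=1$.

Section 2 contains the precise statement. In Section 3 we expand the limits in a power series around the two-cycles. The coefficients are rational functions, which may have poles where a certain multiplier is a root of unity. The main difficulty is to show that infinitely many of these poles are really present. For $m=1$ we show in Section 4 that a missing pole would produce a curve of complex periodic orbits, and that there is no such curve. For $m\ge2$ we find in Section 5 a logarithm in the expansion, whose denominators are incompatible with finitely many poles. Section 6 deduces differential transcendence.

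The use of resonances to exclude first integrals originates with Poincaré [13]. Accumulating poles of series coefficients were proposed as a test of solvability by Guttmann and Enting [9], and they were used to exclude linear differential equations in [4]. For nonlinear equations we combine a recurrence of Hurwitz [10] with Galois conjugation. Related transcendence theorems for the iteration of maps of one variable can be found in [3].

## 2. Restart length $m$ and the limiting nodes.

Let $\Lambda$ be the set of distinct eigenvalues of the Hermitian matrix $A$, and let $n=|\Lambda|\ge m+1$. If $\Pi_\lambda$ denotes the spectral projector for $\lambda$, the Ritz values depend on $b$ only through the weights $w_\lambda=\|\Pi_\lambda b\|^2/\|b\|^2$, which sum to one.

Suppose that at least $m+1$ weights are positive; otherwise the process terminates. The Ritz values of the first cycle are the zeros of the monic orthogonal polynomial $P$ of degree $m$ for $w$. The next cycle starts from a multiple of $P(A)b$, whose weights are

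$$
(Tw)_\lambda=\frac{w_\lambda P(\lambda)^2}{H},\qquad H:=\sum_{\lambda\in\Lambda}w_\lambda P(\lambda)^2. \tag{2.1}
$$

The map $T$ is rational, and we shall also apply it to complex weights with sum one. We put $F:=T^2$.

For a finite set $S$ let

$$
\chi_S(t):=\prod_{\lambda\in S}(t-\lambda),\qquad \tau_S(f):=\sum_{\lambda\in S}\frac{f(\lambda)}{\chi_S'(\lambda)}.
$$

Thus $\tau_S(f)$ is the coefficient of $t^{|S|-1}$ in the polynomial which interpolates $f$ on $S$.

We first recall a special situation [7]. Let $w$ be nonnegative with support $S$, where $|S|=m+1$, and write $h$ for $H$. Orthogonality gives

$$
w_\lambda=\frac{h}{P(\lambda)\chi_S'(\lambda)},\qquad (Tw)_\lambda=\frac{P(\lambda)}{\chi_S'(\lambda)},\qquad \lambda\in S. \tag{2.2}
$$

If $\widetilde P$ is the orthogonal polynomial for $Tw$, then (2.2) shows that $Q:=P\widetilde P$ is constant on $S$. The constant is $\sum w_\lambda Q(\lambda)=h$, and hence $Fw=w$. We call $w$ a *two-cycle*, and we call it *attracting* if $|Q|<h$ on $\Lambda\setminus S$.

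Let $\mathcal B$ be the set of positive weight vectors $w$ for which the process does not terminate and $F^kw$ converges to an attracting two-cycle. The second assertion of the next lemma is essentially due to Zhuk (see [5, §1.3]), and the third is a consequence of [2, 5].

**LEMMA 2.1.**

1. *Attracting two-cycles exist, and the Jacobian determinant of $T$ is not identically zero.*
2. *Every attracting two-cycle has a complex neighborhood on which $F^k$ converges uniformly. In particular, $\mathcal B$ is nonempty and open, and $\lim F^kw$ is real analytic on $\mathcal B$.*
3. *If $m=1$, then $\mathcal B$ has full measure in the simplex of weights.*

*Proof.* Let $P_*$ be the monic polynomial of degree $m$ with least maximum modulus $E$ on $\Lambda$. It alternates on a set $S$ of $m+1$ eigenvalues and so has $m$ simple real zeros. At most $m-1$ further eigenvalues satisfy $P_*^2=E^2$. Choose a real polynomial $r$ of degree at most $m-2$ with $\chi_Sr<0$ at those eigenvalues, taking $r=0$ if there are none. Choose $C$ larger than the values of $\chi_Sr$ at the zeros of $P_*$, and put

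$$
Q=P_*^2+\varepsilon(\chi_Sr-C),\qquad h=E^2-\varepsilon C.
$$

For small $\varepsilon>0$ we have $Q=h$ on $S$ and $0<|Q|<h$ on $\Lambda\setminus S$. Moreover, $Q$ has two real zeros near each zero of $P_*$, so that $Q=P\widetilde P$ with real monic factors close to $P_*$. By alternation, the weights $\widetilde P(\lambda)/\chi_S'(\lambda)$, $\lambda\in S$, are positive. They form an attracting two-cycle.

Near any two-cycle with support $S$, use coordinates $(x,z)$, where $z$ consists of the weights outside $S$. Since $F$ fixes the face $z=0$, it changes $x$ by $O(\|z\|)$. It multiplies $z_\lambda$ by a factor close to $(Q(\lambda)/h)^2$. Its Jacobian determinant at the cycle just constructed is therefore nonzero. Near an attracting cycle, $z$ decreases geometrically and the increments of $x$ are summable. This proves the first two assertions.

Let $m=1$. Outside countably many algebraic hypersurfaces, no Ritz value is an eigenvalue, and all weights remain positive. By Akaike's theorem, $F^kw$ tends to a two-cycle on the two extremal eigenvalues. At the other eigenvalues $|Q|\le h$, since their weights tend to zero, and $Q-h=\chi_S<0$. Finally, by [5, Corollary 2.3], if a limit of the weights has $2m$ points of support, then $Q\ne-h$ at every eigenvalue whose weight remains positive. Hence the cycle is attracting. ∎

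From now on we regard the quantities $P,\widetilde P,Q,h$ of the limiting cycle as functions of $w\in\mathcal B$. The *foci* are the ordered zeros of $P$ and the ordered zeros of $\widetilde P$. Each of these polynomials has simple zeros, so the foci are real analytic on $\mathcal B$.

Let $\zeta$ be real and outside the spectral interval of $A$. For $f(t)=1/(t-\zeta)$, the residuals $r_k$ of the system $(A-\zeta I)x=b$ after $k$ cycles satisfy $\|r_{k+2}\|/\|r_k\|\to h/Q(\zeta)$. The *asymptotic convergence factor* is therefore

$$
\kappa_\zeta:=\bigl(h/Q(\zeta)\bigr)^{1/2}.
$$

If $A$ is positive definite, $\kappa_0$ is the factor of restarted conjugate gradients, and for $m=1$ that of steepest descent.

An analytic germ of several variables is *differentially algebraic* if the field generated by it and all its partial derivatives has finite transcendence degree over $\mathbb C$. Such a germ satisfies, in each variable separately, an algebraic ordinary differential equation with constant coefficients. The converse also holds: differentiating minimal equations of this kind expresses all partial derivatives rationally in finitely many of them. By the identity theorem and the chain rule, the property is preserved by analytic continuation, algebraic operations and composition. In particular, it is preserved by restriction to a subspace and by algebraic changes of variables.

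**THEOREM 2.2.** *Let $m\ge1$, and let $A$ be Hermitian with $n\ge m+2$ distinct eigenvalues. Let $g:\mathcal B\to\mathbb R$ be one of the $2m$ foci, or $h$, or $\kappa_\zeta$ for a real $\zeta$ outside the spectral interval. Then no germ of $g$ is differentially algebraic.*

*If $m=1$ and $n=3$, then no germ of $g$ satisfies a nontrivial algebraic partial differential equation with coefficients polynomial in the two independent weights.*

If $n=m+1$, every positive weight vector is a two-cycle, and all these functions are algebraic. The hypothesis on $n$ is thus sharp. The proof of Theorem 2.2 occupies the next four sections.

## 3. Expansion of the limits for $m+2$ eigenvalues.

In Sections 3–5 we assume that $\Lambda=S\cup\{\lambda_0\}$ has $m+2$ elements, and we write $\chi=\chi_\Lambda$ and $\tau=\tau_\Lambda$.

By orthogonality, $\sum_\lambda w_\lambda P(\lambda)/(t-\lambda)=HK(t)/\chi(t)$ with a monic linear polynomial $K(t)=t-y$. Hence

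$$
w_\lambda=\frac{HK(\lambda)}{P(\lambda)\chi'(\lambda)},\qquad \frac1H=\tau(K/P). \tag{3.1}
$$

Conversely, for generic $(P,y)$, the weights (3.1) have the orthogonal polynomial $P$. Thus $(P,y)$ are birational coordinates. This representation and relation (3.3) below are taken from [5, §3].

Let $J$ be the polynomial of degree at most $m+1$ which interpolates $1/P$ on $\Lambda$, and put

$$
e:=\tau(1/P),\qquad \delta:=-\frac{e\,\chi(y)}{J(y)},\qquad V:=P(\zeta)\Bigl(J(\zeta)-\frac{e\,\chi(\zeta)}{\zeta-y}\Bigr).
$$

A superscript $+$ denotes the value of a quantity after one application of $T$.

**LEMMA 3.1.** *There holds*

$$
y^+=y+\delta,\qquad \frac1{H^+}=\frac1H-e\delta,\qquad KP^+=H^+(K^+J-e\chi), \tag{3.2}
$$

$$
KPP^+=H^+K^+\quad\text{on }\Lambda, \tag{3.3}
$$

$$
e^+=e\,\frac{P(y^+)}{P^+(y^+)},\qquad V^+=V-e\delta\,\frac{\chi(\zeta)P(\zeta)}{(\zeta-y)(\zeta-y^+)}. \tag{3.4}
$$

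*Proof.* Take (3.2) as the definition of $y^+,H^+,P^+$. The polynomial $K^+J-e\chi$ has degree at most $m+1$, vanishes at $y$, and interpolates $K^+/P$ on $\Lambda$. Its coefficient of $t^{m+1}$ is therefore $\tau(K^+/P)=1/H^+$. So $P^+$ is monic of degree $m$, and (3.3) holds. By (3.3), the weights (3.1) belonging to $(P^+,y^+)$ are $K(\lambda)P(\lambda)/\chi'(\lambda)=(Tw)_\lambda$. This proves (3.2).

Next,

$$
KP=H^+(K^+J^+-e^+\chi), \tag{3.5}
$$

because both sides have degree at most $m+1$ and agree on $\Lambda$. Evaluating (3.5) and the last identity of (3.2) at $y^+$ gives the formula for $e^+$. Evaluating them at $\zeta$ gives

$$
V^+=\frac{K(\zeta)P(\zeta)P^+(\zeta)}{H^+K^+(\zeta)}=P(\zeta)\Bigl(J(\zeta)-\frac{e\,\chi(\zeta)}{\zeta-y^+}\Bigr), \tag{3.6}
$$

and the second formula in (3.4) follows. ∎

Let $p\in\mathbb C^m$ be the vector of the nonleading coefficients of $P$, and let $u:=y-\lambda_0$. The hyperplane $u=0$ represents the weights supported on $S$. On it we have $\delta=0$, $H=h$ and, by (3.6), $V=Q(\zeta)/h$. Relations (3.2) and (3.3) give $u^+=\omega u+O(u^2)$, where

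$$
\omega(p)=1-e\,\chi'(\lambda_0)P(\lambda_0)=Q(\lambda_0)/h. \tag{3.7}
$$

This function is not constant, since it has a pole along $P(\lambda)=0$ for each $\lambda\in S$. Both points of a two-cycle have the same $Q$ and $h$, and so

$$
F(p,u)=\bigl(p+O(u),\ q(p)u+O(u^2)\bigr),\qquad q:=\omega^2. \tag{3.8}
$$

By (3.2), both steps of $F$ are regular at $(p,0)$ if $P$ has no zero in $\Lambda$, $\tau(K/P)\ne0$ and $\omega\ne0$. We call such a point $p$ *admissible*.

**LEMMA 3.2.** *For each rational function $\varphi(p)$ there is a unique formal series*

$$
\Phi=\sum_{k\ge0}\varphi_k(p)u^k\in\mathbb C(p)[[u]]\quad\text{with}\quad\varphi_0=\varphi,\quad \Phi\circ F=\Phi.
$$

*Let $p^0$ be admissible and $\varphi$ regular at $p^0$. Then there are a finitely generated ring $\mathcal Z\subset\mathbb C$ and a polynomial $\Delta\in\mathcal Z[p]$ with $\Delta(p^0)\neq0$ such that $q\in\mathcal Z[p,1/\Delta]$ and, for all $k$,*

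$$
\varphi_k\in\mathcal Z\Bigl[p,\frac1\Delta,\frac1{1-q},\dots,\frac1{1-q^k}\Bigr]. \tag{3.9}
$$

*Proof.* Write $\Phi_{<k}=\sum_{j<k}\varphi_ju^j$, and let $[u^k]$ denote the coefficient of $u^k$. By (3.8), invariance is equivalent to

$$
(1-q^k)\varphi_k=[u^k]\bigl(\Phi_{<k}\circ F-\Phi_{<k}\bigr),\qquad k\ge1. \tag{3.10}
$$

This determines the $\varphi_k$. Write $\varphi$ and the components of $F$ with a common denominator which does not vanish at $(p^0,0)$. Let $\Delta$ be its restriction to $u=0$, and let $\mathcal Z$ be generated by the coefficients of all numerators and of the denominator. The substitution $p\mapsto p+O(u)$ from (3.8) maps the ring in (3.9) into power series over the same ring. Hence (3.9) follows by induction. ∎

We call $\Phi$ the *invariant series* of $\varphi$. Near an attracting two-cycle at an admissible point where $\varphi$ is regular, $\varphi(\lim F^k)$ is analytic and invariant. Its Taylor coefficients in $u$ satisfy (3.10), so $\Phi$ is its Taylor series.

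By a *pole of $\Phi$* we mean an irreducible hypersurface in $\mathbb C^m$ along which some $\varphi_k$ has a pole. By (3.9), on all but finitely many of the poles $q$ is a root of unity.

## 4. Poles for restart length one.

Let $m=1$. We write $P(t)=t-\rho$ and use $\rho$ in place of $p$.

**THEOREM 4.1.** *Let $m=1$, and let $\varphi$ be a nonconstant rational function. Then all but finitely many of the points at which $q$ is a root of unity are poles of $\Phi$.*

The proof rests on two lemmas about complex periodic orbits. After a shift we may assume that $\chi(t)=t^3+\alpha t+\beta$. Along an orbit, (3.3) reads

$$
(t-y_k)(t-\rho_k)(t-\rho_{k+1})-H_{k+1}(t-y_{k+1})=\chi(t). \tag{4.1}
$$

Comparing coefficients gives

$$
y_k=-\rho_k-\rho_{k+1},\qquad H_{k+1}=-(\rho_k^2+\rho_k\rho_{k+1}+\rho_{k+1}^2+\alpha). \tag{4.2}
$$

Evaluating (4.1) at $\rho_{k+1}$ and at $y_k$ gives

$$
(\rho_k^2+\rho_k\rho_{k+1}+\rho_{k+1}^2+\alpha)(\rho_{k+2}+2\rho_{k+1})=\chi(\rho_{k+1}), \tag{4.3}
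$$

$$
y_{k+1}-y_k=\chi(y_k)/H_{k+1}. \tag{4.4}
$$

We begin with the homogeneous part of (4.3).

**LEMMA 4.2.** *Every periodic complex solution of*

$$
(x_k^2+x_kx_{k+1}+x_{k+1}^2)(x_{k+2}+2x_{k+1})=x_{k+1}^3
$$

*has the form $x_k=(-1)^kx_0$.*

*Proof.* Let $N$ be a period, and assume that the solution is not identically zero. If $x_k=0\ne x_{k+1}$, then $x_{k+2}=-x_{k+1}$, and the sequence alternates from there on. This contradicts periodicity, so no $x_k$ vanishes.

The ratios $\xi_k=x_{k+1}/x_k$ have product $1$ over a period and satisfy $\xi_{k+1}=\Gamma(\xi_k)$, where

$$
\Gamma(\xi)=-2+\frac{\xi^2}{d(\xi)},\qquad d(\xi)=1+\xi+\xi^2.
$$

We have

$$
\Gamma(\xi)+1=-\frac{\xi+1}{d(\xi)},\qquad \Gamma'(\xi)=\frac{\xi(\xi+2)}{d(\xi)^2}.
$$

The point $-1$ is fixed and corresponds to the alternating solution. Suppose that the cycle $(\xi_k)$ avoids it. Taking products over a period, we obtain in turn

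$$
\prod d(\xi_k)=(-1)^N,\qquad \prod(\xi_k+2)=(-1)^N,\qquad \prod\Gamma'(\xi_k)=(-1)^N.
$$

The multiplier of the cycle is thus a root of unity. By Fatou's theorem, such a cycle of a rational map of degree at least two attracts the orbit of a critical point [11, §10].

The critical points of $\Gamma$ are $0$ and $-2$, and $0\mapsto-2\mapsto-2/3$. In the coordinate $z=1/(\xi+1)$ the map is $z\mapsto1-z-1/z$, and $\xi=-2/3$ corresponds to $z=3$. A point $z>1$ has a negative image $z'$, and its second image is $z+1/z-1/z'>z+1/z$. Both critical orbits therefore converge to $z=\infty$, that is, to $\xi=-1$. This is a contradiction. ∎

**LEMMA 4.3.** *For every $N$, there are only finitely many complex $N$-periodic solutions of (4.1) with $\chi(y_0)\ne0$ and all $H_k\ne0$.*

*Proof.* By (4.2), these solutions form a Zariski locally closed set of points $(\rho_0,\dots,\rho_{N-1})\in\mathbb C^N$. Such a set is finite if it is bounded.

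Suppose that $M:=\max_k|\rho_k|\to\infty$ along a sequence of solutions. By (4.3) and Lemma 4.2 we may pass to a subsequence for which $\rho_k/M\to(-1)^kx_0$, with $|x_0|=1$. Then (4.2) gives $y_k=o(M)$ and $H_k=-M^2x_0^2(1+o(1))$. For each $\lambda\in\Lambda$, the quotient $\chi(t)/(t-\lambda)$ is a quadratic polynomial, so (4.4) yields

$$
y_{k+1}-\lambda=(y_k-\lambda)(1+o(1)).
$$

Consequently $\chi(y_k)=\chi(y_0)(1+o(1))$ for $0\le k<N$. Summing (4.4) over a period, we find

$$
0=-\frac{N\chi(y_0)}{M^2x_0^2}\,(1+o(1)),
$$

which contradicts $\chi(y_0)\ne0$. ∎

*Proof of Theorem 4.1.* Let $q(\rho^0)^N=1$. Discarding finitely many points, we may assume that $\rho^0$ is admissible and that $\varphi$ is regular there with $\varphi'(\rho^0)\ne0$.

Suppose that $\rho^0$ is not a pole. Then $\Phi\in\mathbb C[[\rho-\rho^0,u]]$, and $(\Phi-\varphi(\rho^0),u)$ is a formal coordinate system. Write

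$$
F^N(\rho,u)=(\rho+uX,\ u+uY),
$$

where $X,Y$ are rational and regular at $(\rho^0,0)$, and $Y(\rho,0)=q(\rho)^N-1$.

Consider the ideal generated by all differences $f\circ F^N-f$, where $f$ is a formal power series. It is generated by the differences of any pair of coordinates. The coordinates $(\rho,u)$ give the generators $uX$ and $uY$. Since $\Phi$ is invariant, the new coordinates give the single generator $uY$. Hence $(X,Y)=(Y)$ in the formal power series ring.

Now $Y(\rho^0,0)=0$, and completion preserves the dimension of a local ring. Therefore the common zero set of $X$ and $Y$ contains a curve through $(\rho^0,0)$. This curve is not the line $u=0$, because $q$ is not constant. Its points near $(\rho^0,0)$ with $u\ne0$ yield infinitely many $2N$-periodic solutions of (4.1) with $\chi(y_0)\neq0$ and all $H_k\ne0$. This contradicts Lemma 4.3. ∎

## 5. Poles for larger restart lengths.

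For $m\ge2$ the map $F$ has a second hypersurface of fixed points, $e=0$, which crosses $u=0$. We shall compute the invariant series to first order along it.

**THEOREM 5.1.** *Let $m\ge2$, and let $\varphi=1/h$ or $\varphi=Q(\zeta)/h$. Then $\Phi$ has infinitely many poles.*

Put $G=1/H$ in the first case (where $\zeta$ may be fixed arbitrarily) and $G=V$ in the second. Then $G(p,0)=\varphi(p)$, and Lemma 3.1 gives

$$
G^+-G=-e\delta c,\qquad c=1\quad\text{or}\quad c=\frac{\chi(\zeta)P(\zeta)}{(\zeta-y)(\zeta-y^+)}, \tag{5.1}
$$

respectively. We first select a complex base point.

**LEMMA 5.2.** *There is an admissible point $p^0$ with $e(p^0)=0$ and $de(p^0)\ne0$ whose polynomials $P_0$ and $\widetilde P_0$ have the following properties. Neither vanishes on $\Lambda\cup\{\zeta\}$, and $P_0$ has a zero $y_*$ of multiplicity exactly two with $\widetilde P_0(y_*)\ne0$.*

*Proof.* Since $2m\ge m+2$, there is a monic multiple $W$ of $\chi$ of degree $2m$ with simple real zeros. Its critical points are simple, and its critical values are nonzero and take both signs. Choose a critical point $y_*$ with $W(y_*)\ne W(\zeta)$, and put $h_0=-W(y_*)$. Factor

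$$
W+h_0=P_0\widetilde P_0
$$

into monic polynomials of degree $m$, assigning the double zero $y_*$ to $P_0$. Neither factor vanishes at $\zeta$. Since $P_0\widetilde P_0=h_0$ on $\Lambda$, we have $J=\widetilde P_0/h_0$, $e=0$, $H=h_0$ and $\omega=1$. In particular, $p^0$ is admissible and $P^+=\widetilde P_0$ there.

If $de(p^0)=0$, then $\tau(f/P_0^2)=0$ for all polynomials $f$ of degree less than $m$. The interpolant $l$ of $1/P_0^2$ on $\Lambda$ then has degree at most one. The polynomials $lP_0$ and $\widetilde P_0/h_0$ have degree at most $m+1$ and agree on $\Lambda$, so they coincide. This contradicts $\widetilde P_0(y_*)\neq0$. ∎

Let $\mathcal O$ be the ring of rational functions of $p$ which are regular at $p^0$, and put $\mathcal R=\mathcal O[[u]]$. Recalling that $y=\lambda_0+u$, we define

$$
\mathcal D:=\frac{d}{dy}+\frac12\Bigl(\frac{\widetilde P_0'(y)}{\widetilde P_0(y)}-\frac{P_0'(y)}{P_0(y)}\Bigr).
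$$

**LEMMA 5.3.** *There holds $\Phi=G+e\psi$ with $\psi\in\mathcal R$. The series $\psi_0:=\psi(p^0,u)$ satisfies*

$$
2\mathcal D\psi_0=a, \tag{5.2}
$$

*where, in the two cases of (5.1),*

$$
a(y)=1+\frac{P_0(y)}{\widetilde P_0(y)}\qquad\text{or}\qquad a(y)=\frac{\chi(\zeta)}{(\zeta-y)^2}\Bigl(P_0(\zeta)+\widetilde P_0(\zeta)\frac{P_0(y)}{\widetilde P_0(y)}\Bigr).
$$

*In particular, $a$ is regular and nonzero at $y_*$.*

*Proof.* All congruences are taken in $\mathcal R$, where $\delta$ is $eu$ times a unit. Modulo $e$, Lemma 3.1 gives $H^+\equiv H$, $P^+\equiv HJ$ and $J^+\equiv P/H$. With (3.4) it follows that

$$
e^+\equiv e\,\frac{P(y)}{P^+(y)},\qquad \delta^+\equiv\delta,\qquad H^{++}\equiv H^+\pmod{e^2}.
$$

Applying (3.3) twice, we obtain on $S$

$$
\frac{P^{++}}{P}=\frac{H^{++}}{H^+}\,\frac{(K^++\delta)(K^+-\delta^+)}{(K^+)^2}\equiv1\pmod{e^2}.
$$

Since $S$ has $m+1$ elements, this shows that

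$$
F(p,u)\equiv(p,\ u+2\delta)\pmod{e^2}. \tag{5.3}
$$

A second use of (3.4) now gives

$$
e^{++}=e\,\frac{P(y^+)\,P^+(y^{++})}{P^+(y^+)\,P^{++}(y^{++})}\equiv e(1+\delta L)\pmod{e^3},\qquad L:=\frac{(P^+)'(y)}{P^+(y)}-\frac{P'(y)}{P(y)}, \tag{5.4}
$$

where the primes refer to the polynomial variable.

By (3.7), $1-q^k$ is $e$ times a unit of $\mathcal O$. If $\varphi_0,\dots,\varphi_{k-1}\in\mathcal O$, then the right-hand side of (3.10) lies in $e\mathcal O$ by (5.3). Hence $\Phi\in\mathcal R$ by induction.

The series $\Psi=\Phi-G$ vanishes at $u=0$. By (5.1),

$$
\Psi\circ F-\Psi=e\delta c+e^+\delta^+c^+\equiv e\delta\Bigl(c+c^+\frac{P(y)}{P^+(y)}\Bigr)\pmod{e^3}. \tag{5.5}
$$

Modulo $e^2$, this says that $2\delta\,\partial_u\Psi\equiv0$. So $e$ divides $\partial_u\Psi$, and hence $\Psi=e\psi$ with $\psi\in\mathcal R$. By (5.3) and (5.4), the left-hand side of (5.5) is then congruent to $e\delta(2\partial_u\psi+L\psi)$ modulo $e^3$. Cancelling $e^2$, setting $p=p^0$ and cancelling the remaining nonzero factor $\delta/e$ gives (5.2). ∎

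Equation (5.2) says that $2\psi_0(\widetilde P_0/P_0)^{1/2}$ is a primitive of $a\,(\widetilde P_0/P_0)^{1/2}$. This primitive has a logarithmic singularity at $y_*$. We exploit it by reduction modulo a prime, in the manner of the classical Eisenstein and $p$-curvature tests for algebraicity.

*Proof of Theorem 5.1.* Suppose that $\Phi$ has finitely many poles. By Lemma 5.3, none of them passes through $p^0$. Choose $v\in\mathbb C^m$ with $de(v)\ne0$ at $p^0$. Then also $dq(v)\ne0$ by (3.7). The rational functions

$$
f_k(s):=\varphi_k(p^0+sv)
$$

have all their finite poles in one finite set $\{s_1,\dots,s_r\}\subset\mathbb C\setminus\{0\}$.

We enlarge the ring $\mathcal Z$ of Lemma 3.2 by finitely many elements. First adjoin $1/2$, the eigenvalues, $\zeta$, $y_*$, the $s_i$, the coordinates of $p^0$ and $v$, and the coefficients of $\widetilde P_0$. Adjoin also the coefficients of a numerator and a denominator of $G$, the denominator being nonzero at $(p^0,0)$. Then adjoin the value of this denominator at $(p^0,0)$ and the nonzero numbers

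$$
s_i,\ \ \Delta(p^0),\ \ de(v),\ \ dq(v),\ \ P_0(\lambda_0),\ \ \widetilde P_0(\lambda_0),\ \ P_0''(y_*),\ \ \widetilde P_0(y_*),\ \ \zeta-\lambda_0,\ \ \zeta-y_*,\ \ a(y_*),
$$

together with all their reciprocals.

The ring is still finitely generated, so its residue field at a maximal ideal is finite, of some odd characteristic $\ell$. By Chevalley's extension theorem, its fraction field has a valuation ring $\mathcal V\supset\mathcal Z$ with residue characteristic $\ell$. Extend the valuation to rational functions of $s$ by Gauss's rule: the value of a polynomial is the least value of its coefficients.

The function $\Delta(p^0+sv)$ has value zero. The reduction of $q(p^0+sv)$ is not constant, because $dq(v)$ is a unit. Therefore every $1-q(p^0+sv)^j$, $j\geq1$, has value zero, and (3.9) shows that $f_k$ has nonnegative value. But $f_k$ is a polynomial divided by a product of factors $1-s/s_i$, each of value zero. That polynomial thus lies in $\mathcal V[s]$, and so $f_k\in\mathcal V[[s]]$.

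The expansion of $G(p^0+sv,u)$ also has coefficients in $\mathcal V$. Differentiating $\Phi=G+e\psi$ with respect to $s$ at $s=0$, we conclude that

$$
\psi_0\in\mathcal V[[u]].
$$

We may therefore reduce (5.2) to the residue field of $\mathcal V$. Since $\ell$ is odd, the series $\widetilde P_0/P_0$, divided by its value at $u=0$, has a power series square root $\gamma$. We have $\mathcal D=\gamma^{-1}\partial_u\gamma$, and $\partial_u^\ell$ annihilates all power series in characteristic $\ell$. Hence

$$
\mathcal D^{\ell-1}a=2\mathcal D^\ell\psi_0=0. \tag{5.6}
$$

The left-hand side is a rational function of $y$, so we may expand it at $y_*$. By the choice of units, the reduced operator has the form

$$
\mathcal D=\frac d{dy}-\frac1{y-y_*}+\text{a function regular at }y_*,
$$

and the reduction of $a$ is regular and nonzero at $y_*$. By induction,

$$
\mathcal D^ja=(-1)^jj!\,a(y_*)(y-y_*)^{-j}+O\bigl((y-y_*)^{1-j}\bigr).
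$$

For $j=\ell-1$ the leading coefficient is nonzero, contradicting (5.6). ∎

## 6. Differential transcendence of the foci.

It remains to pass from poles to differential equations.

**LEMMA 6.1.** *Let $\Phi$ be an invariant series with infinitely many poles. Then $\Phi,\partial_u\Phi,\partial_u^2\Phi,\dots$ are algebraically independent over $\mathbb C(p,u)$. If $m=1$, the same is true of all the partial derivatives $\partial_p^i\partial_u^j\Phi$.*

*Proof.* Call a pole *new at $k$* if it is a pole of $\varphi_k$ but of no earlier coefficient. We show that the number of poles new at $k$ is unbounded, whereas a differential equation would bound it.

By Lemma 3.2, $q$ and all $\varphi_k$ are defined over a finitely generated field $\mathbb K$. Since there are infinitely many poles, (3.9) shows that there are poles on which $q$ equals a root of unity $\eta$ of arbitrarily large order. The automorphisms of $\mathbb C$ over $\mathbb K$ permute the poles which are new at a given index. They carry a pole on which $q=\eta$ to at least $[\mathbb K(\eta):\mathbb K]$ distinct poles. This degree tends to infinity with the order of $\eta$, because the algebraic numbers in $\mathbb K$ form a number field. So the number of new poles is unbounded.

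For the bound we follow Hurwitz [10]. Put $Y_{ij}=\partial_p^i(u\partial_u)^j\Phi$, where only $i=0$ is allowed if $m>1$. Suppose that a nonzero polynomial $E$ in $p$, $u$ and the $Y_{ij}$ vanishes, and choose $E$ of least total degree in the $Y_{ij}$. Then not all of the series $E_{ij}:=(\partial E/\partial Y_{ij})(\Phi)$ are zero. Let $\nu$ be their least order in $u$, and put $a_{ij}:=[u^\nu]E_{ij}$. By Taylor's formula,

$$
E(\Phi_{<k})=-\sum_{i,j}E_{ij}\,\partial_p^i(u\partial_u)^j(\Phi-\Phi_{<k})+O(u^{2k}).
$$

For $k>\nu$, the coefficient of $u^{k+\nu}$ gives

$$
\sum_i\Bigl(\sum_ja_{ij}k^j\Bigr)\partial_p^i\varphi_k=-[u^{k+\nu}]E(\Phi_{<k}). \tag{6.1}
$$

The right-hand side and all $a_{ij}$ are regular along any pole which is new at $k$. Let $i_0$ be the largest $i$ for which some $a_{ij}$ is nonzero. For large $k$, the function $\sum_ja_{i_0j}k^j$ is nonzero, and the degree of its numerator is bounded independently of $k$. It must vanish on every pole new at $k$, since otherwise the term with $i=i_0$ in (6.1) would have a pole of higher order than all other terms. The number of new poles is thus bounded, a contradiction. ∎

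*Proof of Theorem 2.2.* Suppose that the germ of $g$ at some $w\in\mathcal B$ is differentially algebraic, and let $w^*=\lim F^kw$. By Lemma 2.1, $g$ extends holomorphically to a connected complex neighborhood $U$ of $w^*$. Choose $k$ such that $F^kw\in U$. We have $g=g\circ F^k$, and $F^k$ has an algebraic local inverse at points arbitrarily close to $w$. Hence $g$ is differentially algebraic on $U$. If $g$ is a zero of $\widetilde P$, we use $T^{2k+1}$ and $Tw^*$ instead, which reduces this case to that of a zero of $P$.

Let $S$ be the support of $w^*$, and choose $\lambda_0\in\Lambda\setminus S$. The restriction of $g$ to the weights supported on $S\cup\{\lambda_0\}$ is again differentially algebraic. Moving $w^*$ slightly within its face, we may assume that it corresponds to an admissible point, and we pass to the coordinates $(p,u)$. The Taylor series of $g$ in $u$ then satisfies an algebraic ordinary differential equation with constant coefficients.

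If $g=h$ or $g=\kappa_\zeta$, the same reasoning applies to $1/h$ or to $\kappa_\zeta^{-2}=Q(\zeta)/h$. Their invariant series have infinitely many poles. For $m\ge2$ this is Theorem 5.1. For $m=1$ it follows from Theorem 4.1, since $h=-\chi_S(\rho)$ and $Q(\zeta)/h=1+\chi_S(\zeta)/h$ are nonconstant. Lemma 6.1 gives a contradiction.

Now let $g$ be a focus. Let $\theta_1,\dots,\theta_m$ be the zeros of the polynomial with coefficient vector $p$, regarded as independent variables. The coefficients of the limit polynomial are the invariant series of the components of $p$. By Hensel's lemma, its zeros are series $\Theta_i\in\mathbb C(\theta_1,\dots,\theta_m)[[u]]$ with constant terms $\theta_i$.

One of the $\Theta_i$ is the Taylor series of $g$. Permutations of the $\theta_i$ permute the $\Theta_i$, so all of them satisfy the differential equation of $g$. Together with their $u$-derivatives they therefore generate a field of finite transcendence degree. This field contains the invariant series of $1/h$, which is rational in the $\Theta_i$, and all its $u$-derivatives. This again contradicts Lemma 6.1.

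Finally, let $m=1$ and $n=3$. No restriction to a face is then needed. The changes of variables above, and the passage from $g$ to $1/h$ or $\kappa_\zeta^{-2}$, are algebraic and generically invertible. They therefore preserve the existence of a nontrivial algebraic partial differential equation. Theorem 4.1 and the second assertion of Lemma 6.1 exclude such an equation. ∎

The obstruction is already present along typical lines of starting vectors. Let $\widehat{\mathcal B}$ be the open set of vectors $b$ whose weights lie in $\mathcal B$, and regard $g$ as a function of the real and imaginary parts of $b$.

**COROLLARY 6.2.** *Under the assumptions of Theorem 2.2, no germ of $g$ on $\widehat{\mathcal B}$ is differentially algebraic. For almost every pair of vectors $(b,c)$ with $b\in\widehat{\mathcal B}$, the germ at $s=0$ of the function $s\mapsto g(b+sc)$, $s\in\mathbb R$, satisfies no algebraic ordinary differential equation.*

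*Proof.* Rescaling the spectral components of $b$ gives an algebraic local right inverse of the map $b\mapsto w$. The first assertion thus follows from Theorem 2.2.

An analytic function which satisfies an algebraic ordinary differential equation also satisfies an autonomous one with integer coefficients (cf. [15]). Indeed, its derivatives generate a field of finite transcendence degree over $\mathbb Q$. Fix one of these countably many equations and a component of $\widehat{\mathcal B}$. The pairs $(b,c)$ for which the equation holds at $s=0$ form the zero set of a real analytic function. If this set had positive measure, the equation would hold at every point of the component and in every direction. Then $g$ would be differentially algebraic, contrary to the first assertion. ∎

We close this section with the example $A=\operatorname{diag}(-1,0,1)$, $m=1$, of [1, §6]. For a real unit vector $b=[\gamma_1,\gamma_2,\gamma_3]^T$, put $\rho=\gamma_3^2-\gamma_1^2$ and $w_0=\gamma_2^2$. With $H=1-\rho^2-w_0$, one step is

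$$
\rho^+=-\rho\,(1-w_0/H),\qquad w_0^+=w_0\rho^2/H.
$$

Here $q=\rho^4/(1-\rho^2)^2$. For $\rho^2<1/2$ and small $w_0$, the first focus is

$$
\rho_1^*=\rho-\frac{\rho}{1-2\rho^2}\,w_0+O(w_0^2).
$$

The substitution $u=-\rho w_0/H$ affects the poles of the coefficients only at $\rho=0,\pm1$. By Theorem 4.1, these poles are dense in the hyperbola $\operatorname{Re}\rho^2=1/2$. Its vertices $\pm\sqrt2/2$ are the bounds on the foci found in [1]. By Theorem 2.2, $\rho_1^*$ satisfies no algebraic partial differential equation in $(\gamma_1,\gamma_3)$.

## 7. Conclusion.

For a Hermitian matrix with $m+1$ distinct eigenvalues, the limiting interpolation nodes and the asymptotic convergence factors of the restarted Arnoldi method are algebraic functions of the starting vector. With one more eigenvalue they cease to be differentially algebraic anywhere on the basin $\mathcal B$, whatever the spectrum. For steepest descent this basin has full measure, so the difficulty observed in [1, §6] occurs for every Hermitian matrix with at least three distinct eigenvalues.

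For $m\ge2$ we have made no claim about starting vectors outside $\mathcal B$. Nor do the results exclude representations by infinite series or products, or by functions such as the Gamma function. We have ruled out every single algebraic partial differential equation in the weights only for $m=1$ and $n=3$. Whether that stronger property holds in the other cases remains open.
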